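\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathrm{E}_n}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short proof of the asymptotic expansions of three FastICA estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one short proof of the theorem of Miettinen, Nordhausen, Oja, Taskinen and Virta on the asymptotic expansions of the deflation-based, symmetric and squared symmetric FastICA estimators. The claimed expansion is itself used to define a map whose fixed points are the solutions of the estimating equations. Near the true unmixing matrix this map is constant to first order. Existence of a consistent solution, its root-$n$ rate and its expansion all follow from this fact, for the three methods at once. Two points left open in the original statement are made explicit: a domination condition, which is automatic for all the standard nonlinearities, and the sign attached to a component with zero contrast. Examples show that the statement is false without them.
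\end{abstract}

\section{Introduction}

Consider the independent component (IC) model
\begin{equation}\label{model}
\bo x=\bo\mu+\bo\Omega\bo z ,
\end{equation}
in which $\bo\Omega$ is an invertible $p\times p$ matrix and the unobserved vector $\bo z=(z_1,\dots,z_p)^T$ has independent components. The usual identifiability conditions are that
\begin{itemize}
\item[(A1)] no two components of $\bo z$ are Gaussian, and
\item[(A2)] every component has mean zero and variance one.
\end{itemize}
FastICA \cite{HO97,H99} estimates an unmixing matrix $\bo\Gamma$ from a random sample $\bo x_1,\dots,\bo x_n$. Among the matrices that whiten the data, it looks for one whose components are far from Gaussian, as measured by the sample means of a function $G$. The deflation-based method maximizes the absolute values of these means one at a time. The symmetric method maximizes the sum of the absolute values, and the squared symmetric method the sum of the squares.

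The limiting variances of the first two estimators were studied in \cite{TKO06,Ollila10}. The expansion of the deflation-based estimator was obtained in \cite{N11,I12}, and the asymptotic normality of the symmetric one in \cite{Wei15}. For contrasts based on cumulants, see \cite{M15,V16}. Miettinen et al.\ \cite[Theorem~1]{M17} treated the squared symmetric estimator with a general $G$ and collected the three expansions in one theorem.

In this paper we give a simpler proof of that theorem. The theorem approximates the estimation error by an explicit statistic of the true sources. We evaluate the same statistic at the components produced by a trial matrix $\bo\Gamma$ and call the result $\bo\Phi(\bo\Gamma)$. The zeros of $\bo\Phi$ turn out to be exactly the solutions of the estimating equations, and $\bo\Gamma+\bo\Phi(\bo\Gamma)$ does not depend on $\bo\Gamma$ to first order. The only tool needed beyond calculus and elementary probability is Brouwer's theorem: a continuous map of a closed Euclidean ball into itself has a fixed point.

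The estimating equations are put in a common form in Section~\ref{sec:est}. The theorem is stated in Section~\ref{sec:asy}, and Section~\ref{sec:comp} compares the proof with earlier ones and credits its ingredients. The proof and the examples are in the Appendix.

\section{FastICA estimators}\label{sec:est}

Write $\En$ for the average over the sample, with the observation index suppressed, and let $\bar{\bo x}$ and $\hat{\bo S}$ be the sample mean and covariance matrix. Norms are Euclidean or Frobenius norms, and $\bo e_j$ is the $j$th coordinate vector. Let $g=G'$. For a trial matrix $\bo\Gamma=(\bo\gamma_1,\dots,\bo\gamma_p)^T$, put $\bo y=\bo\Gamma(\bo x-\bar{\bo x})$ and
\[
N_j=\En[G(y_j)],\qquad M_{jl}=\En[g(y_j)y_l],\qquad \bo C=\bo\Gamma\hat{\bo S}\bo\Gamma^T-\bo I_p .
\]
All three methods impose the whitening constraint $\bo C=\bo 0$. In \cite{M17} the remaining equations are written with $\hat{\bo T}(\bo\gamma_j)=\En[g(y_j)(\bo x-\bar{\bo x})]$, so that $M_{jl}=\bo\gamma_l^T\hat{\bo T}(\bo\gamma_j)$.

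\subsection{Deflation-based approach}

The equations are $\hat{\bo T}(\bo\gamma_j)=\hat{\bo S}\big(\sum_{l\le j}\bo\gamma_l\bo\gamma_l^T\big)\hat{\bo T}(\bo\gamma_j)$ for $j=1,\dots,p$. Under the constraint, $\bo\Gamma$ is invertible and $\bo\Gamma\hat{\bo S}\bo\gamma_l=\bo e_l$. Multiplication by $\bo\Gamma$ therefore turns them into the equivalent conditions $M_{jl}=0$ for $j<l$.

\subsection{Symmetric and squared symmetric approaches}

The symmetric equations are $\hat s_jM_{jl}=\hat s_lM_{lj}$, where $\hat s_j=\sign(N_j)$. The squared symmetric equations are $N_jM_{jl}=N_lM_{lj}$. One definition thus covers the three methods.

\begin{definition}
A FastICA estimate with weights $w_{jl}$ is a solution $\hat{\bo\Gamma}=(\hat\gamma_{jl})$ of
\begin{equation}\label{ee}
\bo C=\bo 0\qquad\text{and}\qquad w_{jl}M_{jl}=w_{lj}M_{lj},\quad j\ne l .
\end{equation}
The deflation-based, symmetric and squared symmetric estimates have $w_{jl}=1\{j<l\}$, $w_{jl}=\hat s_j$ and $w_{jl}=N_j$, respectively.
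\end{definition}

\subsection{Function $G$}

As in \cite{M17}, $G$ has two continuous derivatives, is not a polynomial of degree at most two, and has mean zero under the standard Gaussian law. The standard nonlinearities $g(t)$ are $t^3$ (\emph{pow3}), $t^2$ (\emph{skew}), $\tanh(at)$ (\emph{tanh}) and $t\exp(-at^2/2)$ (\emph{gaus}), with $a>0$.

\section{Asymptotical properties of the FastICA estimators}\label{sec:asy}

The equations \eqref{ee} are affine equivariant, so we take $\bo\Omega=\bo I_p$. The moment assumption of \cite{M17} is the following.
\begin{itemize}
\item[(A3)] For every $j$, the quantities $\beta_j=\E[z_j^4]$, $\nu_j=\E[G(z_j)]$, $\mu_j=\E[g(z_j)]$, $\sigma_j^2=\mathrm{Var}[g(z_j)]$, $\lambda_j=\E[g(z_j)z_j]$, $\delta_j=\E[g'(z_j)]$ and $\tau_j=\E[g'(z_j)z_j]$ are finite.
\end{itemize}
The proof in \cite{M17} discards a Taylor remainder, which (A3) alone does not control. We use the usual domination condition for this step.
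\begin{itemize}
\item[(A4)] With $R=1+\|\bo z\|$, there is an $\varepsilon>0$ such that $\E\big[R^2\sup_{|t|\le\varepsilon R}|g'(z_j+t)|\big]<\infty$ for every $j$.
\end{itemize}
This holds if $|g'(t)|\le c(1+|t|^q)$ and $\E\|\bo z\|^{q+2}<\infty$ for some $q\ge0$. Taking $q=2$, we see that \emph{(A4) follows from (A3) for all four standard nonlinearities}. It also follows from (A3) for any polynomial $g$ of degree $d$, since $\sigma_j^2<\infty$ then gives moments of order $2d\ge d+1$.

Write now $\kappa_j=\lambda_j-\delta_j$, $s_j=\sign(\nu_j)$, and
\[
T_{jl}=\En[(g(z_j)-\mu_j)z_l],\qquad T_{2jl}=\En[G(z_j)]\,T_{jl}.
\]
The last two are $\bo e_l^T\bo T_j$ and $\bo e_l^T\bo T_{2j}$ in the notation of \cite{M17}. The symbol $\doteq$ means equality up to $o_P(n^{-1/2})$.

\begin{theorem}\label{main}
Assume model \eqref{model} with $\bo\Omega=\bo I_p$ and (A1)--(A4). Let $\nu_j\kappa_j\ge0$ for all $j$, with equality at most once. For each method whose denominators below are nonzero, there is a sequence $\hat{\bo\Gamma}\to_P\bo I_p$ that solves \eqref{ee} with probability tending to one. Every such sequence satisfies $\hat\gamma_{jj}-1\doteq-\frac12(\hat S_{jj}-1)$ and the following.

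(i) (deflation-based) For $j<l$,
\[
\hat\gamma_{jl}\doteq\frac{T_{jl}-\lambda_j\hat S_{jl}}{\kappa_j},\qquad \hat\gamma_{lj}\doteq-\hat\gamma_{jl}-\hat S_{jl}.
\]

(ii) (symmetric) For $j\ne l$,
\[
\hat\gamma_{jl}\doteq\frac{s_jT_{jl}-s_lT_{lj}-(s_j\lambda_j-s_l\delta_l)\hat S_{jl}}{s_j\kappa_j+s_l\kappa_l}.
\]
If $\nu_k=0$ for some $k$, then $s_k$ stands for the sample sign $\hat s_k$ at the solution, and the denominators are to be nonzero for both $s_k=1$ and $s_k=-1$.

(iii) (squared symmetric) For $j\ne l$,
\[
\hat\gamma_{jl}\doteq\frac{T_{2jl}-T_{2lj}-(\nu_j\lambda_j-\nu_l\delta_l)\hat S_{jl}}{\nu_j\kappa_j+\nu_l\kappa_l}.
\]
\end{theorem}

The condition on the denominators only asks that the formulas be defined. In (i) it puts a component with $\kappa_j=0$ last. In (iii) it always holds. In (ii) it can fail only if $\nu_k=0\ne\kappa_k$, so a Gaussian component is allowed in all three parts.

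Theorem~\ref{main} is \cite[Theorem~1]{M17} with two amendments, and neither can be omitted. Example~1 in the Appendix satisfies every hypothesis except (A4), and all three parts fail for it. Example~2 shows that, with a Gaussian component $z_k$, part (ii) is false for each fixed value of $s_k$, even for \emph{pow3}.

Let $w^0_{jl}$ be $1\{j<l\}$, $s_j$ or $\nu_j$, according to the method. The limiting variances of \cite{M17} then take a single form.

\begin{corollary}
In parts (i) and (iii), and in part (ii) when no $\nu_k$ is zero, $\sqrt n(\hat{\bo\Gamma}-\bo I_p)$ has a centered multinormal limit, with variances
\[
ASV(\hat\gamma_{jj})=\frac{\beta_j-1}{4},\qquad
ASV(\hat\gamma_{jl})=\frac{(w^0_{jl})^2(\sigma_j^2-\lambda_j^2)+(w^0_{lj})^2(\sigma_l^2-\lambda_l^2+\kappa_l^2)}{(w^0_{jl}\kappa_j+w^0_{lj}\kappa_l)^2},\quad j\ne l.
\]
\end{corollary}

This follows from the central limit theorem. Indeed, up to $O_P(n^{-1})$, the terms $T_{jl}-\lambda_j\hat S_{jl}$ and $T_{lj}-\delta_l\hat S_{jl}$ are the averages of the uncorrelated variables $(g(z_j)-\mu_j-\lambda_jz_j)z_l$ and $(g(z_l)-\mu_l-\delta_lz_l)z_j$.

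\section{Comparison with earlier proofs}\label{sec:comp}

In \cite{M17}, part (iii) is derived by expanding the vector $N_j\hat{\bo T}(\bo\gamma_j)$ in the location and in $\bo\gamma_j$, substituting it in the two sides of the estimating equations, and eliminating $\hat\gamma_{lj}$ by means of the linearized constraint. The calculation presupposes a root-$n$ consistent solution. Part (ii) is left to a similar calculation, and part (i) is quoted from \cite{N11}. The derivation of (i) in \cite{I12} assumes both consistency and the validity of the Taylor expansion. The closest complete argument that we know is that of \cite{Wei15}, for the generalized symmetric method. It first produces a solution as a local optimizer on the orthogonal group and then applies M-estimation theory to a system that includes the location. It requires four derivatives of polynomial growth and $\kappa_j\ne0$ for all $j$.

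The present proof has one lemma and one identity, \eqref{key} below, and it dispenses with three things.
\begin{enumerate}
\item There are no separate arguments for existence, consistency, rate and expansion. All four are read off \eqref{key}, with no optimization step or M-estimation theorem.
\item The weights are not expanded. They multiply quantities that are already small, so only their limits matter. The terms in $\tau_j$, $\mu_j\lambda_j$ and $\lambda_j^2$, which are computed in \cite{M17} and then drop out, never arise.
\item The calculation is not repeated for each method. The deflation-based estimator is simply the case of weights zero and one.
\end{enumerate}
An additional argument is needed only for the random sign in (ii), a case that the proofs above do not treat.

Several ingredients are old. Brouwer's theorem was used to find consistent roots of constrained likelihood equations in \cite{AS58}. Our map is a Newton step, as in the classical theory of one-step estimators. Whitening and rotation equations were merged into one matrix equation in \cite{CL96}. Weighted symmetric FastICA appears in \cite{KTO06}, and \cite{M17} points out that the squared method is of this kind. Lemma~\ref{lin} is a uniform, off-diagonal form of the expansion in \cite{N11,I12}, and the second derivative \eqref{second} is the familiar stability calculation for FastICA \cite{H99}. What we add is the explicit map \eqref{Phi}, which reduces the theorem to \eqref{key}, together with the treatment of the random sign and the two examples.

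\section{Conclusions}

The three FastICA estimators are fixed points of one weighted map, and their expansions state that this map is asymptotically constant near the true value. The proof uses only continuity and uniform convergence of the weights, so it applies unchanged to other weighting schemes. Like the original theorem, the result is local. It does not assert that an algorithm with an arbitrary initial value finds these solutions.

\section*{Appendix}

Fix numbers $r_n\to0$ with $\sqrt n\,r_n\to\infty$. Write
\[
\bo\Gamma=\bo I_p+\bo H,\qquad \mathcal B_n=\{\bo\Gamma:\|\bo H\|\le r_n\},\qquad \rho=\|\bo H\|+n^{-1/2}.
\]
Order symbols are uniform on $\mathcal B_n$. For instance, a term is $o_P(\rho)$ if it is bounded by $\eta_n\rho$, where $\eta_n\to_P0$ does not depend on $\bo H$. By (A2), (A3) and independence, $\bar{\bo z}$, $\hat{\bo S}-\bo I_p$ and $T_{jl}$, $j\ne l$, are $O_P(n^{-1/2})$.

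\begin{lemma}\label{lin}
We have $N_j=\nu_j+o_P(1)$ and
\[
\bo C=\hat{\bo S}-\bo I_p+\bo H+\bo H^T+o_P(\rho),\qquad
M_{jl}=T_{jl}+\delta_jH_{jl}+\lambda_jH_{lj}+o_P(\rho),\quad j\ne l.
\]
\end{lemma}

\begin{proof}
For $\bo C$, multiply out. Next put $\bo u=\bo y-\bo z=\bo H\bo z-\bo\Gamma\bar{\bo z}$, so that $\|\bo u\|\le O_P(\rho)R$ for all observations simultaneously. For any points $\xi_j$ between $z_j$ and $y_j$, one for each observation,
\begin{equation}\label{dom}
\En\big[R^2|g'(\xi_j)-g'(z_j)|\big]=o_P(1).
\end{equation}
To see this, fix $\varepsilon>0$. With probability tending to one, the left side is at most the average of $R^2\sup_{|t|\le\varepsilon R}|g'(z_j+t)-g'(z_j)|$. The expectation of this variable tends to zero with $\varepsilon$, by the continuity of $g'$, (A4) and dominated convergence. Markov's inequality gives \eqref{dom}.

Averaging $G(y_j)=G(z_j)+g(z_j)u_j+\frac12g'(\xi_j)u_j^2$ now proves the claim on $N_j$. Since $\En[y_l]=0$, the mean value theorem and \eqref{dom} give
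\begin{equation}\label{mvt}
\begin{split}
M_{jl}&=\En\big[\big(g(z_j)-\mu_j+g'(\xi_j)u_j\big)(z_l+u_l)\big]\\
&=T_{jl}+\En[(g(z_j)-\mu_j)u_l]+\En[g'(z_j)z_lu_j]+o_P(\rho).
\end{split}
\end{equation}
For $j\ne l$, the variables $g(z_j)-\mu_j$ and $g'(z_j)z_l$ have mean zero, and their products with $\bo z$ have means $\lambda_j\bo e_j$ and $\delta_j\bo e_l$. By the law of large numbers, the last two averages are therefore $\lambda_jH_{lj}+o_P(\rho)$ and $\delta_jH_{jl}+o_P(\rho)$.
\end{proof}

\medskip\noindent{\bf Proof of Theorem~\ref{main}}

Consider any weights that are continuous on $\mathcal B_n$ with probability tending to one and satisfy $w_{jl}=w^0_{jl}+o_P(1)$ for constants with $w^0_{jl}\kappa_j+w^0_{lj}\kappa_l\ne0$. By Lemma~\ref{lin}, this covers all three methods, apart from (ii) with $\nu_k=0$, which is treated afterwards. Normalize the weights by $v_{jl}=w_{jl}/(w_{jl}\kappa_j+w_{lj}\kappa_l)$, so that
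\begin{equation}\label{one}
v_{jl}\kappa_j+v_{lj}\kappa_l=1 .
\end{equation}
Define the matrix $\bo\Phi=\bo\Phi(\bo\Gamma)$ by
\begin{equation}\label{Phi}
\Phi_{jj}=-\tfrac12C_{jj},\qquad
\Phi_{jl}=v_{jl}(M_{jl}-\lambda_jC_{jl})-v_{lj}(M_{lj}-\delta_lC_{jl}),\quad j\ne l .
\end{equation}
By \eqref{one}, $\bo\Phi+\bo\Phi^T=-\bo C$. Hence $\bo\Phi=\bo0$ is equivalent to \eqref{ee}.

Let $\bo L$ be the matrix \eqref{Phi} with $M_{jl}$ replaced by $T_{jl}$, $\bo C$ by $\hat{\bo S}-\bo I_p$, and the weights by their limits. It does not depend on $\bo H$ and is $O_P(n^{-1/2})$. Since $\bo L+\bo L^T=\bo I_p-\hat{\bo S}$ and $T_{2jl}\doteq\nu_jT_{jl}$ for $j\ne l$, the expansions to be proved say that $\hat{\bo\Gamma}-\bo I_p\doteq\bo L$.

By Lemma~\ref{lin}, the two brackets in \eqref{Phi} are
\[
T_{jl}-\lambda_j\hat S_{jl}-\kappa_jH_{jl}+o_P(\rho)\qquad\text{and}\qquad T_{lj}-\delta_l\hat S_{jl}+\kappa_lH_{jl}+o_P(\rho).
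\]
Both are $O_P(\rho)$, so replacing the weights by their limits costs $o_P(\rho)$. By \eqref{one}, the coefficient of $H_{jl}$ in $\Phi_{jl}$ is $-1$. The lemma also gives $\Phi_{jj}=L_{jj}-H_{jj}+o_P(\rho)$. Thus
\begin{equation}\label{key}
\bo H+\bo\Phi=\bo L+o_P(\rho).
\end{equation}

The right side is $o_P(r_n)$. With probability tending to one, $\bo\Gamma\mapsto\bo\Gamma+\bo\Phi(\bo\Gamma)$ is therefore a continuous map of $\mathcal B_n$ into itself, and Brouwer's theorem gives a zero of $\bo\Phi$ in $\mathcal B_n$. (The lexicographically first zero is a measurable choice.) At any zero in $\mathcal B_n$, \eqref{key} yields
\[
\|\bo H-\bo L\|\le\eta_n\big(\|\bo H-\bo L\|+\|\bo L\|+n^{-1/2}\big),\qquad \eta_n\to_P0,
\]
and so $\bo H\doteq\bo L$. Finally, any consistent sequence of solutions lies in $\mathcal B_n$ with probability tending to one if $r_n$ is chosen to decrease slowly enough. \qed

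\medskip\noindent{\bf The random sign in part (ii)}

Suppose that $\nu_k=0$. For $j\ne k$ we have $s_j\kappa_j>0$, and $\hat s_j=s_j$ throughout $\mathcal B_n$ with probability tending to one. The proof above applies when the remaining weight $\hat s_k$ is frozen at any of the values $-1,0,1$. This gives the expansion for every consistent solution. It also gives solutions $\bo\Gamma^\pm=\bo I_p+O_P(n^{-1/2})$ for the frozen values $\pm1$. It remains to show that one of these solves the equations with its own sample sign.

Both matrices whiten the data, so $\bo\Gamma^+=e^{\bo A}\bo\Gamma^-$ with a skew-symmetric $\bo A=O_P(n^{-1/2})$. Put $q_j=\sum_lA_{jl}^2$. Along the path $e^{t\bo A}\bo\Gamma^-$, $0\le t\le1$, we have $N_j'(t)=\sum_lA_{jl}M_{jl}$ and, uniformly in $t$,
\begin{equation}\label{second}
N_j''(t)=\En[g'(y_j)(\bo A\bo y)_j^2]+\sum_l(\bo A^2)_{jl}M_{jl}=-\kappa_jq_j+o_P(\|\bo A\|^2).
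\end{equation}
Here the first term contributes $\delta_jq_j$, by \eqref{dom} and $A_{jj}=0$. The second contributes $-\lambda_jq_j$, since $M_{jl}=\lambda_j1\{j=l\}+o_P(1)$ by \eqref{mvt}, which holds for $l=j$ as well.

Let $f=\sum_{j\ne k}s_jN_j$. The equations at the two endpoints and the skew-symmetry of $\bo A$ give $N_k'(0)=f'(0)$ and $N_k'(1)=-f'(1)$. Integration by parts and \eqref{second} then give
\begin{align*}
N_k(1)-N_k(0)&=\tfrac12\big(f'(0)-f'(1)\big)+\int_0^1\big(\tfrac12-t\big)N_k''(t)\,dt\\
&=\tfrac12\sum_{j\ne k}s_j\kappa_jq_j+o_P(\|\bo A\|^2).
\end{align*}
Since $\sum_{j\ne k}q_j\ge\frac12\|\bo A\|^2$, with probability tending to one either $N_k(1)>N_k(0)$ or $\bo A=\bo0$. In the first case $N_k>0$ at $\bo\Gamma^+$ or $N_k<0$ at $\bo\Gamma^-$, as required. In the second case one matrix solves the equations for both frozen values, and hence for every value of that weight. \qed

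\medskip
The following examples are not part of the proof. They justify the two amendments to the original statement.

\medskip\noindent{\bf Example 1: (A4) cannot be dropped}

Let $p=2$ and let $z_2=\pm1$ with equal probabilities. Let $z_1$ take each of the values $\pm2^k$, $k\ge0$, with probability $\frac{63}{128}2^{-8k}$, and the value $0$ otherwise. Then $\E[z_1^2]=1$, $\beta_1=21/20$ and $\E[z_1^6]<\infty$. Take
\[
G(t)=t^4/4+e^t\sin^4(\pi t)-c_0,
\]
where $c_0>3/4$ makes the Gaussian mean zero. The middle term and its first two derivatives vanish at the integers. Thus (A1)--(A3) hold, with $\nu_j=\beta_j/4-c_0<0$ and $\kappa_j=\beta_j-3<0$.

Suppose that one of the methods had solutions with the stated expansions. Then $\bo H=O_P(n^{-1/2})$, and $\sqrt nH_{11}$ has a nondegenerate normal limit. Let $m=2^k$ and $n=m^8$, with $k\to\infty$. With probability bounded away from zero, one observation has $z_1=m$ and all the others have $|z_1|\le m/2$. For the exceptional observation, $m^4(y_1-m)=m\sqrt nH_{11}+O_P(1)$. After removing an event of vanishing probability, we therefore have $|y_1-m|\ge m^{-4}$ for this observation, and $\|\bo y-\bo z\|\le m^{-2}$ for all observations.

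The exceptional values of $G(y_1)$ and $|g(y_1)y_2|$ are then at least a positive constant times $e^mm^{-16}$, while all other values are $O(e^{m/2})$. Hence $N_1\to\infty$ and $|M_{12}|\to\infty$ on these events. On the other hand, $N_2$ and $M_{21}$ stay bounded, since $|y_2|\le2$ and $\En[y_1^2]\le1$. This contradicts each of the equations $M_{12}=0$, $\hat s_1M_{12}=\hat s_2M_{21}$ and $N_1M_{12}=N_2M_{21}$.

\medskip\noindent{\bf Example 2: the sign cannot be fixed}

Take $G(t)=(t^4-3)/4$, a Gaussian $z_k$, and uniformly distributed other components. For any consistent symmetric solution, Theorem~\ref{main} gives
\[
4N_k\doteq\En[z_k^4]-3+12H_{kk}\doteq\En[z_k^4-6z_k^2+3].
\]
So $\hat s_k$ takes each of the values $\pm1$ with limiting probability $1/2$. Since $\kappa_k=0$, replacing $\hat s_k$ by a fixed $s\in\{-1,0,1\}$ changes the formula for $\sqrt n\,\hat\gamma_{jk}$ in (ii) by
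\[
(\hat s_k-s)\,\sqrt n\,(T_{kj}-3\hat S_{jk})/|\kappa_j|.
\]
This is not $o_P(1)$, because $\sqrt n(T_{kj}-3\hat S_{jk})$ has the limit law $N(0,6)$.

\end{document}
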